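# Approximation schemes for machine scheduling with independent random release and processing times

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic scheduling; Random release time; Random processing time; Approximation scheme; Adaptive policy

## Abstract

We study non-preemptive scheduling to minimize the expected total weighted completion time when release times and processing times are both random. Jobs are mutually independent. The two times of each job follow an explicitly given finite joint distribution, with no restriction on their variability or on their dependence on each other. For the problem of fixing in advance the job sequences of $m$ identical machines, where $m$ is part of the input, we give a deterministic $(1+\varepsilon)$-approximation algorithm. For the problem of scheduling a single machine adaptively, we give a randomized policy whose expected cost is within a factor $1+\varepsilon$ of that of every non-anticipatory policy. The best earlier guarantee known to us for the adaptive problem with general distributions is 2, even when release times are deterministic. Both schemes run in time $f(\varepsilon)$ times a fixed polynomial in the input size.

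## 1. Introduction

In many production systems, the time at which a job becomes available is as uncertain as the time needed to process it. A planner who must commit to a job order then faces a stochastic program: find the sequence with the smallest expected total completion time. Zhang and Chen (2024) formulate this program as the ideal problem behind their study. They replace it by empirical and robust satisficing models, which they solve as mixed-integer programs. These methods have neither a polynomial running time bound nor a bound on their loss against the ideal problem.

The distributions matter in an essential way. Consider $n=k^2$ jobs with unit weights and zero processing times. Let $k$ of them be released, independently, at time $k$ with probability $1/k$ and at time 0 otherwise. Let the others be released at time 2. Sequencing by mean values puts the random jobs first and costs $\Theta(k^3)$, while putting them last costs $O(k^2)$. One late release blocks every job behind it, so rare events cannot be averaged away.

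We show that, for independent jobs, the ideal problem can nevertheless be solved to any fixed accuracy in polynomial time. The same holds when the planner may react to what is observed. Our contributions, all for independent jobs with explicitly given finite distributions, are the following.

- We give an efficient polynomial-time approximation scheme for fixed sequences with random release times, random processing times and arbitrary weights, on any number of identical machines (Theorem 1). We know of no earlier scheme even for one machine, unit weights and deterministic release times.
- We give such a scheme for adaptive scheduling of one machine (Theorem 2). With deterministic release times this is the classical problem $1\,|\,r_j\,|\,\mathbb E[\sum w_jC_j]$, for which the guarantee improves from 2 to $1+\varepsilon$.
- We derive an out-of-sample guarantee for bounded data, and a scheme for a mean–absolute deviation robust model with independent components (Corollaries 1 and 2).

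Section 2 reviews related work. Sections 3 and 4 treat fixed sequences and adaptive policies. Section 5 discusses implications, and Section 6 concludes. The proofs are in the Appendix.

**Notations.** We write $x^+=\max\{x,0\}$, coordinatewise for vectors, and $\|\cdot\|$ for the $\ell_1$-norm. For a job set $S$, $w(S)=\sum_{j\in S}w_j$. Total variation distance is abbreviated TV. Throughout, $0<\varepsilon\le1$. An algorithm is *efficient* if it runs in time $f(\varepsilon)$ times a fixed polynomial in the input size, for a computable function $f$. A draw from an explicitly given rational distribution counts as one operation.

## 2. Literature review

### 2.1. Scheduling problems with deterministic release time

With deterministic data, minimizing total completion time on one machine with release times is strongly NP-hard (Lenstra et al., 1977). Hence the running time in Theorem 1 cannot be polynomial in $1/\varepsilon$ unless P = NP. Approximation schemes for deterministic data are due to Afrati et al. (1999); see also Epstein and Levin (2014).

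With random processing times, Möhring et al. (1999) obtained the factor 3 on one machine. Jäger (2022) showed that a policy of Schulz (2008) has factor 2 there for all distributions, and obtained smaller constants under bounded variability. On unrelated machines, Skutella et al. (2016) give a guarantee that depends on the variability, and Jäger (2022) gives the factor 8 within the class of fixed-assignment policies.

Recent schemes for adaptive scheduling on parallel machines concern Bernoulli jobs without release times. They need a constant number of job sizes (Antoniadis et al., 2025) or quasi-polynomial time (Hwang, 2026).

### 2.2. Scheduling problems with uncertain release time

Pinedo (1983) identified optimal policies in special cases with exponential processing times. Zheng et al. (2019) and Liu et al. (2020) use sample average approximation, and Umang et al. (2014) give heuristics for a robust model. Zhang and Chen (2024) apply linear decision rules to a robust satisficing model, following the distributionally robust model of Lu and Pei (2022) for deterministic release times.

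The policy analyzed by Jäger (2022) is online, so its factor 2 extends to adaptive scheduling with random release times. It does not produce a fixed sequence in that setting.

### 2.3. Techniques

Our decomposition into rounds adapts the restarting technique of Sitters (2014) for deterministic minimum latency problems. Summarizing many small random items by a sum of discretized distributions follows Bhalgat et al. (2011), Li and Yuan (2013) and Fu et al. (2018). Accounting for a job by its mean processing time is standard (Möhring et al., 1999). We use a mixed-integer program with few integer variables, as in Jansen (2010), and the rounding of Shmoys and Tardos (1993).

Two further ideas handle the release times. For fixed sequences, we insert deterministic *floors*, above which the total probability of relevant release events is bounded. For adaptive policies, we measure time scales on a virtual clock, and keep the real clock only to determine which jobs have been released.

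## 3. Scheduling problem with fixed sequences

Section 3.1 states the model and the result. Section 3.2 reduces the problem to one time scale, and Section 3.3 solves the reduced problem.

### 3.1. Model formulation

There are $n$ jobs and $m\le n$ identical machines. Job $j$ has a weight $w_j\ge0$, a release time $r_j\ge0$ and a processing time $p_j\ge0$.

**Standing assumption.** The pairs $(r_j,p_j)$ are mutually independent. Each pair is given by a finite table of values and probabilities. All data are rational.

A machine that processes the list $\sigma=(j_1,\dots,j_s)$ in order, as early as possible, finishes at time

$$
C(\sigma)=\max_{1\le i\le s}\Big\{r_{j_i}+\sum_{l=i}^{s}p_{j_l}\Big\}.
$$

We put $C(\emptyset)=0$ and $c(\sigma)=\mathbb E\,C(\sigma)$. Three properties hold in every realization:

- Deleting a job does not increase $C$.
- Inserting job $j$ increases $C$ by at most $r_j+p_j$.
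- Concatenation satisfies $C(\sigma\sigma')\le C(\sigma)+C(\sigma')$.

A *schedule* $\boldsymbol\sigma$ partitions the jobs into $m$ lists, and a *partial schedule* may omit jobs. Let $c_j(\boldsymbol\sigma)$ be the expected completion time of job $j$, or $\infty$ if $j$ is omitted. The problem is

$$
\text{(FS)}\qquad \min_{\boldsymbol\sigma}\ \sum_jw_j\,c_j(\boldsymbol\sigma).
$$

For $m=1$ and unit weights, this is model (SSR) of Zhang and Chen (2024) with independent jobs.

**Theorem 1.** *Under the standing assumption, an efficient deterministic algorithm finds a schedule whose cost is at most $1+\varepsilon$ times the optimum of* (FS).

### 3.2. Decomposition into rounds

Let $W=\sum_jw_j$ and $\underline Z=\sum_jw_j\mathbb E[r_j+p_j]$. Every schedule and every policy costs at least $\underline Z$. We exclude the trivial case $\underline Z=0$. Let $T=r_{\max}+np_{\max}$, where the maxima range over all tables, and put

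$$
h=\lceil14/\varepsilon\rceil,\qquad \Lambda=2^h,\qquad t_*=\frac{\underline Z}{h\Lambda W}.
$$

Let $K$ be the least positive integer with $\Lambda^Kt_*\ge T$. It is polynomial in the input size. For a *shift* $a\in\{0,\dots,h-1\}$, define the scales $t_k=2^a\Lambda^kt_*$ for $k=0,\dots,K$. Note that $t_0W\le\underline Z/h$.

Round $k$ schedules a subset of all the jobs, starting afresh from time zero. It is evaluated in the time unit $t_k$ by the nondecreasing penalty

$$
\varphi(x)=\begin{cases}(x-1/\Lambda)^+,&x\le1,\\ 4,&1<x\le\infty.\end{cases}
$$

**Lemma 1.** *(a) Let $x_1,\dots,x_K\in[0,\infty]$, and let $k$ be the first index with $x_k\le(1+1/\Lambda)t_k$. If there is none, put $k=K+1$ and $x_{K+1}=T$. Then*

$$
2\sum_{l=1}^{k-1}t_l+x_k\le2t_0+\sum_{l=1}^Kt_l\,\varphi(x_l/t_l-1/\Lambda).
$$

*(b) For every $x\ge0$, the average over $a$ of $\sum_{k=1}^Kt_k\varphi(x/t_k)$ is at most $(1+8/h)x$.*

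By this lemma, the rounds can be optimized separately and then concatenated. Theorem 1 thus follows from the next result.

**Proposition 1.** *In any time unit, one can efficiently compute a partial schedule $\boldsymbol\sigma$ and a number $U$ such that each list of $\boldsymbol\sigma$ has expected finishing time at most 2 and, for every schedule $\boldsymbol\sigma^*$,*

$$
\sum_jw_j\varphi\big(c_j(\boldsymbol\sigma)-1/\Lambda\big)\le U\le\sum_jw_j\varphi\big(c_j(\boldsymbol\sigma^*)\big).
$$

### 3.3. Approximate reformulation for one round

Let $\delta=1/(100\Lambda)$ and

$$
L=1/\delta,\qquad\gamma=\delta^3,\qquad\Gamma=\{0,\gamma,2\gamma,\dots,L\},\qquad G=|\Gamma|. \tag{1}
$$

**Rounded data.** Put $r_j'=\min\{r_j,L\}$ and $p_j'=\min\{p_j,L-r_j'\}$. The truncated amount has mean $e_j=\mathbb E(r_j+p_j-L)^+$.

Round $r_j'$ up to $\rho_j\in\Gamma$. Round $p_j'$ at random to a neighboring point $q_j\in\Gamma$, independently across jobs and without bias. Then

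$$
\mathbb E[(q_j-p_j')^2\mid r_j,p_j]\le\gamma p_j'. \tag{2}
$$

Let $\hat C(\sigma)$ be the finishing time with data $(\rho_j,q_j)$, and let $\hat c(\sigma)=\mathbb E\hat C(\sigma)+\sum_{j\in\sigma}e_j$.

**Lemma 2.** *Every list satisfies $c(\sigma)\le\hat c(\sigma)$. If $c(\sigma)\le1$, then $\hat c(\sigma)\le c(\sigma)+7\delta$.*

**Floors and signatures.** Fix a *floor* $\theta\in\Gamma$. Job $j$ is *active* if $\rho_j>\theta$ or $q_j>0$. Once the clock has reached $\theta$, an inactive job has no effect on it.

The *signature* $v_j^\theta$ has $D=G^2$ coordinates. For each $z\in\Gamma^2\setminus\{(0,0)\}$, one coordinate is the probability that $j$ is active and $(\rho_j,q_j)=z$. The last coordinate is $e_j$.

We consider two sorts of *stages*, each of which acts on the clock at random.

- A *list stage* $(\theta,S)$ waits until $\theta$ and then processes the list $S$ with rounded data. Its *excess* is $\sum_{j\in S}e_j$.
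- A *vector stage* $(\theta,u)$ is given by $u\in\mathbb R_+^D$ whose probability coordinates sum to at most one. It draws $(\rho,q)=z$ with probability $u(z)$, and $(0,0)$ otherwise. It maps the clock $x$ to $\max\{x,\theta,\rho\}+q$. Its excess is the last coordinate of $u$.

The *value* of a sequence of independent stages is the expected final clock, starting from zero, plus the total excess.

**Lemma 3.** *Let $v=\sum_{j\in S}v_j^\theta$. Put $\chi=0$ if $|S|\le1$. Otherwise assume $\|v\|\le1$ and put $\chi=\|v\|^2$. In any sequence of stages, replacing $(\theta,S)$ by $(\theta,u)$ raises the value by at most $2L(\chi+\|(u-v)^+\|)$ and lowers it by at most $2L(\chi+\|(v-u)^+\|)$.*

**Kinds and loads.** Define the constants

$$
H=\frac{GL}{\delta},\qquad A=\frac1\gamma+G(H+1)+2,\qquad\eta=\frac{\delta}{LA},
$$

$$
B=\frac{2A}{\eta}+G,\qquad Q=\Big(\frac D\eta+1\Big)^D,\qquad\xi=\frac{\eta}{BQ}.
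$$

Consider a signature $v=v_j^\theta$ with $\|v\|\le A$. Its *load* is $\ell=\min\{1,\|v\|/\xi\}$. Its *kind* $g$ is $v/\ell$ with each coordinate rounded down to a multiple of $\eta\xi/D$, where $g=0$ if $v=0$. The kind also carries a flag, and is called *tiny* if $\|v\|<\xi$. Signatures of norm above $A$ have no kind. We have

$$
\ell g\le v,\qquad\|v-\ell g\|\le\eta\|v\|. \tag{3}
$$

The number of kinds depends only on $\delta$. At most $Q$ kinds are tiny, and each tiny kind has norm at most $\xi$.

**Templates.** A *template* is a sequence of at most $B$ blocks. Block $b$ has a floor $\theta_b$ and an integer capacity $0\le N_{bg}\le A/\xi+1$ for each kind $g$. With $u_b=\sum_gN_{bg}\,g$, we require the following.

1. Each block is *small*, meaning $\|u_b\|\le3\eta$, or *large*, meaning that one non-tiny kind has capacity one and all other capacities are zero.
2. Each $(\theta_b,u_b)$ is a vector stage, and $\sum_b\|u_b\|\le A+1$.
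3. The value $d_b$ of the first $b$ vector stages is at most $1+18\delta$.

The templates and their *deadlines* $d_b$ depend only on $\delta$, and they can be enumerated. A job is *eligible* for block $b$ if its kind at floor $\theta_b$ has positive capacity there. Lists $S_1,S_2,\dots$ *fit* a template if each $S_b$ consists of eligible jobs whose total load of each kind $g$ is at most $N_{bg}$. They *almost fit* if the same holds with the capacities of tiny kinds allowed to be exceeded by at most one.

**Lemma 4.** *Every list with $c(\sigma)\le1$ can be cut into consecutive lists $S_1,S_2,\dots$ that fit a template, in such a way that $d_b\le c_j(\sigma)+18\delta$ for all $j\in S_b$.*

**Lemma 5.** *If disjoint lists $S_1,S_2,\dots$ almost fit a template, then their concatenation $\sigma$ satisfies $c_j(\sigma)\le d_b+74\delta$ for all $j\in S_b$.*

These lemmas lead to the following program. The variable $y_{\mathcal T}$ counts the machines that use template $\mathcal T$, which may be empty. The variable $x_{j\mathcal Tb}$ exists when $j$ is eligible for block $b$ of $\mathcal T$, and $\ell_{j\mathcal Tb}$ is the corresponding load. The variable $x_{j0}$ stands for omitting $j$.

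$$
\begin{aligned}
\text{(FSA)}\quad\min\ &\sum_jw_j\Big(4x_{j0}+\sum_{\mathcal T,b}\varphi(d_{\mathcal Tb}-18\delta)\,x_{j\mathcal Tb}\Big)\\
\text{s.t. }&x_{j0}+\sum_{\mathcal T,b}x_{j\mathcal Tb}=1&&\forall j,\\
&\sum_{j\text{ of kind }g\text{ at }\theta_{\mathcal Tb}}\ell_{j\mathcal Tb}\,x_{j\mathcal Tb}\le N_{\mathcal Tbg}\,y_{\mathcal T}&&\forall\mathcal T,b,g,\\
&x_{j\mathcal Tb}\le y_{\mathcal T}&&\forall j,\mathcal T,b,\\
&\sum_{\mathcal T}y_{\mathcal T}=m,\qquad x\ge0,\qquad y\ge0\text{ integer}.
\end{aligned}
$$

The number of integer variables depends only on $\varepsilon$. Solving and rounding (FSA) proves Proposition 1.

## 4. Scheduling problem with adaptive decisions

We now let the planner of a single machine react to observations. Section 4.1 states the model and the result. Section 4.2 reduces it to an additive approximation, which Section 4.3 obtains from a Markov decision process of constant size.

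### 4.1. Model formulation

A *policy* knows the distributions. It observes $r_j$ when job $j$ is released, and $p_j$ when $j$ is completed. Whenever the machine is free, the policy may start a released job or remain idle. It may randomize, but it may not preempt.

Adaptivity can help by an unbounded factor. Take unit weights, zero processing times, and release times equal to 1 with probability $n^{-1/2}$ and 0 otherwise. Every sequence costs $n-O(\sqrt n)$, while the best policy costs $\sqrt n$. Theorem 1 therefore does not cover this model.

**Theorem 2.** *Under the standing assumption and for one machine, there is a randomized policy whose expected total weighted completion time is at most $1+\varepsilon$ times that of every policy. Its total computation along every realization is efficient.*

Let $\mu_j=\mathbb E[p_j\mid r_j]$, which is known once $j$ is released. The *virtual clock* of a policy advances at unit rate during idle time and jumps by $\mu_j$ when job $j$ starts. Let $V_j$ be its reading just after that jump. We compare with an arbitrary policy $\Pi^*$ of finite cost, whose readings are denoted by $V_j^*$.

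Our policy is built from *procedures*. A procedure has its own real clock, which starts at zero, and it uses only the releases up to that clock. It performs a bounded number of steps of two sorts:

- It *calls* a released job $j$, that is, processes it. The *charge* of this step is $\mu_j$.
- It idles for a duration drawn from a chosen law. The charge is the mean of that law.

For a procedure, $V_j$ is the total charge up to and including the first call of $j$, or $\infty$ if there is none.

Procedures can be run one after another. If a procedure calls a job that is already completed, the machine idles for a fresh sample from the law of $p_j$ given $r_j$, and the procedure treats this sample as the processing time.

**Lemma 6.** *(a) Every policy of finite cost satisfies $\mathbb E C_j=\mathbb EV_j$ for each job with $w_j>0$.*

*(b) When procedures are run one after another, each has the same law, given the release times, as when run alone. If job $j$ is always called, then $\mathbb EC_j$ is the expected total charge up to and including its first call.*

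### 4.2. Reduction to an additive approximation

Fix a round and take its scale as the time unit. The reward function $\psi=1-\varphi/4$ is nonincreasing, takes values in $[0,1]$, and vanishes above 1. Put $\alpha=1/(4\Lambda)$, and redefine $\delta=\alpha/(200h)$.

**Proposition 2.** *If the weights sum to one, one can efficiently compute a procedure of total charge at most $1+6\delta$ such that, for every policy $\Pi^*$,*

$$
\mathbb E\sum_jw_j\psi(V_j-6\delta)\ge\mathbb E\sum_jw_j\psi(V_j^*)-50\delta.
$$

An additive error is acceptable only if the remaining weight is small. A round therefore proceeds as follows.

1. Idle until time $\alpha$.
2. Among the jobs released by time $\alpha$ with $\mu_j\le\alpha$, call jobs in nonincreasing order of $w_j/\mu_j$, taking those with $\mu_j=0$ first. Stop when their total charge reaches $\alpha$ or none is left. Let $J$ be the set of all jobs not called.
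3. Condition the distributions on the releases observed in step 1. If $w(J)>0$, run the procedure of Proposition 2 on a new clock, with weights $w_j/w(J)$ on $J$ and zero elsewhere.

**Lemma 7.** *A round has total charge at most 2 and satisfies*

$$
\mathbb E\sum_jw_j\varphi(V_j-1/\Lambda)\le\mathbb E\sum_jw_j\Big(\varphi(V_j^*)+\frac\alpha h\mathbf 1\{V_j^*+r_j>\alpha\}\Big).
$$

The policy of Theorem 2 draws the shift $a$ uniformly and runs rounds $1,\dots,K$. It then idles for $r_{\max}$ and processes all remaining jobs.

### 4.3. Approximate reformulation for one round

Define $L,\gamma,\Gamma,G$ by (1) with the new $\delta$. The other symbols of Section 3.3 are now defined anew. Let $\rho_j$ be $r_j$ rounded up to a multiple of $\gamma$. Let $q_j\in\Gamma$ be the unbiased rounding of $p_j'=\min\{p_j,L\}$, so that (2) still holds.

A *type* is a triple $\tau=(\rho,\lambda,\nu)$. Here $\rho\in\Gamma$ and $\lambda\in\{0,\delta,2\delta,\dots,1/\delta\}$. The function $\nu$ assigns a nonnegative multiple of $\delta/G$ to each $x\in\Gamma\setminus\{0\}$, subject to $\sum_xx\nu(x)\le1$. In particular, $\|\nu\|\le1/\gamma$. With $R$ the number of types, put

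$$
b=\delta\gamma^2/R,\qquad s_0=\delta^2b^2,\qquad\omega=\delta s_0,\qquad\iota=\delta\omega/G.
$$

Job $j$ is *heavy* if $w_j>\omega$ and *light* otherwise. Its *size* is $s_j=\mu_j+\delta w_j$. A light job is *small* if $s_j\le s_0$ and *large* otherwise. Sizes, and the data defined next, are functions of $r_j$. Jobs with $r_j>L$ receive no type or label.

- A small job has the type $(\rho_j,\lambda,\nu)$ obtained by rounding down $w_j/s_j$ and $\Pr(q_j=x\mid r_j)/s_j$, with $0/0=0$.
- For a heavy or large job, $F_j$ is the law of $q_j$ given $r_j$, with the probabilities of positive values rounded down to multiples of $\iota$ and the remainder moved to zero. This changes the law by at most $\delta\omega$ in TV.
- A heavy job has the *label* $(\rho_j,\bar\mu_j,F_j)$, where $\bar\mu_j=\min\{2,\iota\lceil\mu_j/\iota\rceil\}$.

For a type with $\lambda>0$, let $X_\tau$ be the total size of its small jobs, and let $N_\tau=\lceil\mathbb EX_\tau/b\rceil+1$. For a type with $\lambda=0$, let $N_\tau=\infty$. For a nonnegative vector $\pi$ with $\|\pi\|\le1$, let $\mathrm{Ber}(\pi)$ be the law with mass $\pi(x)$ at each $x>0$ and the remaining mass at zero.

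**The decision process (ADA).** A state records a clock $t\in\Gamma$, the charge spent, the labels of the heavy jobs with $\rho_j\le t$, and which heavy jobs and how many packets of each type have been used. Initially the clock and the charge are zero.

One may stop, or take one of the actions below, provided that the charge $v$ spent after the action is at most $1+5\delta$.

| Action | Condition | Duration | Charge | Reward |
|---|---|---|---|---|
| Wait | $F$ is a law on $\Gamma$ with probabilities in $\iota\mathbb Z$ and positive mean | $F$ | mean of $F$ | $0$ |
| Packet of type $(\rho,\lambda,\nu)$ | $\rho\le t$, and fewer than $N_\tau$ used | $\mathrm{Ber}(b\nu)$ | $b$ | $b\lambda\,\psi(v-5\delta)$ |
| Heavy job $j$ | labeled and unused | $F_j$ | $\bar\mu_j$ | $w_j\psi(v-5\delta)$ |

A duration $x$ moves the clock to $\min\{L,t+x\}$. New labels then appear according to their conditional distributions.

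There are fewer than $1/\omega$ heavy jobs, and all charges are multiples of $\gamma\iota$. Thus the numbers of states, actions and steps are bounded in terms of $\delta$. Backward induction efficiently gives an optimal strategy and its expected reward $\mathrm{val}$.

**Lemma 8.** *Every policy $\Pi^*$ satisfies $\mathrm{val}\ge\mathbb E\sum_jw_j\psi(V_j^*)-18\delta$.*

**Lemma 9.** *An optimal strategy for* (ADA) *yields a procedure of total charge at most $1+6\delta$ with $\mathbb E\sum_jw_j\psi(V_j-6\delta)\ge\mathrm{val}-25\delta$.*

Together, these two lemmas prove Proposition 2.

## 5. Theoretical and managerial implications

When distributions are unknown, Theorem 1 can be applied to the product of the jobs' empirical distributions. This use of product distributions is familiar in learning theory (Guo et al., 2021).

**Corollary 1.** *Let the jobs be independent, with unknown laws on $[0,\bar r]\times[0,\bar p]$, and let $M$ independent rational samples of each pair be given. With probability at least $1-\beta$, Theorem 1 applied to the product of the empirical laws returns a schedule whose true cost is at most $(1+\varepsilon)\mathrm{OPT}+3\Delta$. Here $\mathrm{OPT}$ is the true optimum of* (FS) *and*

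$$
\Delta=W(\bar r+n\bar p)\sqrt{\frac{n\ln(2n)+\ln(2/\beta)}{2M}}.
$$

The theorem also applies to moment information, through the approach of Postek et al. (2018).

**Corollary 2.** *Suppose that the $2n$ release and processing times are mutually independent, and that each is known only through a bounded support interval, its mean and its mean absolute deviation, all rational and consistent. Then one can efficiently find a schedule whose worst-case expected cost is within a factor $1+\varepsilon$ of the minimum.*

The proofs also describe near-optimal decisions.

- Within one time scale, a fixed sequence needs only a bounded number of blocks, and the order inside a block is immaterial.
- Within one time scale, an adaptive planner needs to follow only a bounded number of heavy jobs individually. Small jobs can be handled in packets whose supply is estimated in advance.

## 6. Conclusion

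For independent jobs with explicitly given finite distributions, random release times admit efficient approximation schemes, both for fixed sequences on identical machines and for adaptive policies on one machine. The function $f(\varepsilon)$ is very large, so these results settle approximability and are not meant as practical algorithms.

Independence across jobs is used throughout. In particular, we do not solve the Wasserstein robust satisficing model of Zhang and Chen (2024), whose distributions may correlate the jobs. A scheme for that model with a product reference distribution, and a scheme for adaptive scheduling on several machines with arbitrary distributions, are natural next questions.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** (a) Each index $l<k$ contributes $4t_l$ to the right-hand side. If $k\le K$, then $x_k\le t_k\varphi(x_k/t_k-1/\Lambda)+2t_{k-1}$. The term $2t_{k-1}$ is covered by $2t_0$ when $k=1$, and by the surplus of index $k-1$ otherwise. If $k=K+1$, use $T\le t_K$.

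(b) The indices with $t_{k-1}\ge x$ contribute zero. At most one index has $t_{k-1}<x\le t_k$, and it contributes at most $x$. The remaining indices contribute $4\sum_{t_k<x}t_k$. Over all $a$ and $k$, the scales are distinct numbers of the form $2^it_*$, so those below $x$ sum to at most $2x$. ∎

**Proof of Theorem 1.** Fix a shift. Apply Proposition 1 in each time unit $t_k$ to obtain $\boldsymbol\sigma^k$ and $U_k$. On each machine, concatenate the lists of rounds $1,\dots,K$.

For job $j$, apply Lemma 1(a) to $x_l=c_j(\boldsymbol\sigma^l)$, measured in the original time unit. Keep only the occurrence of $j$ in the round $k$ named there. If $k=K+1$, append $j$ to machine 1 instead.

By the deletion and concatenation properties, $j$ has expected completion time at most $2\sum_{l=1}^{k-1}t_l+x_k$. The total cost is therefore at most $2t_0W+\sum_kt_kU_k$.

Choose the shift that minimizes $\sum_kt_kU_k$. By Proposition 1 and Lemma 1(b), this sum is at most $(1+8/h)\mathrm{OPT}$. Since $2t_0W\le2\,\mathrm{OPT}/h$, the theorem follows. ∎

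**Proof of Lemma 2.** Let $C'$ be the finishing time with data $(r_j',p_j')$, and put

$$
Y(\sigma)=C'(\sigma)+\sum_{j\in\sigma}(r_j+p_j-L)^+.
$$

The sum is the total amount truncated, so $C\le Y$. The finishing time is nondecreasing in the release times and convex in the processing times. Hence $\mathbb EC'\le\mathbb E\hat C$ by Jensen's inequality, and $c\le\hat c$.

Now let $c(\sigma)\le1$. Then $\sum_{j\in\sigma}\mathbb Ep_j\le1$. The difference $\hat C-C'$ is at most $\gamma$ plus the largest absolute suffix sum of the errors $q_j-p_j'$. By (2) and Doob's inequality,

$$
\mathbb E\hat C\le\mathbb EC'+\gamma+2\sqrt\gamma\le\mathbb EC'+3\delta.
$$

Call $j$ *huge* if $r_j+p_j>L$. If no job is huge, then $Y=C$. If $j$ is huge, the insertion property gives

$$
Y(\sigma)\le Y(\sigma\setminus j)+r_j+p_j\le Y(\sigma\setminus j)+C(\sigma).
$$

So in every realization,

$$
Y(\sigma)\le C(\sigma)+\sum_{j\in\sigma}\mathbf 1\{j\text{ huge}\}\,Y(\sigma\setminus j).
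$$

Let $\zeta=\sum_{j\in\sigma}\Pr(j\text{ huge})$. The variable $Y(\sigma\setminus j)$ is independent of job $j$ and at most $Y(\sigma)$. Thus $\mathbb EY\le c+\zeta\,\mathbb EY$.

Independence and Markov's inequality give $1-e^{-\zeta}\le\Pr(C>L)\le\delta$, so $\zeta\le2\delta$. It follows that $\mathbb EY\le c/(1-2\delta)\le c+4\delta$, and $\hat c\le\mathbb EY+3\delta\le c+7\delta$. ∎

**Proof of Lemma 3.** Every stage acts by a nondecreasing 1-Lipschitz map. It suffices to couple the two stages and bound the expected one-sided difference of their maps, uniformly in the initial clock $x$.

First compare $(\theta,S)$ with $(\theta,v)$. Their excesses agree. If $|S|\le1$, their maps have the same law. Otherwise, let $Y$ be the number of active jobs. By independence,

$$
\mathbb EY-\Pr(Y=1)=\mathbb E[Y;\,Y\ge2]\le\mathbb E[Y(Y-1)]\le(\mathbb EY)^2\le\chi. \tag{4}
$$

The probability that exactly one job is active and has outcome $z$ is at most $v(z)$. We may therefore couple the stages so that, on $\{Y=1\}$, the vector stage draws that outcome and the maps agree. The probability that $Y\ne1$ and the vector stage draws a nonzero outcome is then $\mathbb EY-\Pr(Y=1)$.

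Both maps are at least $\max\{x,\theta\}$. The list stage exceeds this by at most $2LY$. The vector stage exceeds it by at most $2L$, and only with a nonzero outcome. By (4), both one-sided differences have mean at most $2L\chi$.

Next couple $(\theta,v)$ and $(\theta,u)$ maximally. The second map can exceed the first only when it draws a nonzero outcome that the first does not draw. This has probability $\sum_z(u(z)-v(z))^+$, and the difference is at most $2L$. Adding the change in excess gives the bound $2L\|(u-v)^+\|$. The other direction is symmetric. ∎

**Proof of Lemma 4.** Number the jobs in list order. Give position $i$ the floor

$$
\theta(i)=\max\Big\{s\in\Gamma:\ s=0\ \text{ or }\ \sum_{l<i}\Pr(\rho_l\ge s)\ge H\Big\}.
$$

The floors are nondecreasing.

*Waiting for the floors.* Consider the first position with a given floor $s>0$. With probability at least $1-e^{-H}$, some earlier job has $\rho_l\ge s$, and then every wait until $s$ is void. All the waits together delay the list by at most $L$. They therefore add at most $GLe^{-H}\le\delta$ to the value of any prefix.

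*Total norm.* We have $\sum_i\Pr(q_i>0)\le\sum_i\mathbb Eq_i/\gamma\le1/\gamma$, and Lemma 2 gives $\sum_ie_i\le2$. At the last position $i$ with a given floor $s<L$, we have $\sum_{l<i}\Pr(\rho_l>s)<H$. So the positions with floor $s$ contribute at most $H+1$ to $\sum_i\Pr(\rho_i>\theta(i))$. Those with floor $L$ contribute nothing. Hence

$$
\sum_i\|v_i^{\theta(i)}\|\le A.
$$

*Blocks.* Each job whose signature has norm above $\eta$ forms a large block. The other jobs form at most $A/\eta+G$ maximal runs with a common floor. Cut each run into small blocks, closing a block as soon as its total norm exceeds $\eta$.

At most $A/\eta$ blocks have norm above $\eta$, and each run has at most one other block. There are thus at most $B$ blocks. The signature sum $v_b$ of a small block has norm at most $2\eta$.

*Capacities.* For a non-tiny kind, let $N_{bg}$ be its number of jobs in $S_b$. For a tiny kind present in $S_b$, let $N_{bg}$ be one plus the integer part of its total load. Let all other capacities be zero.

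The lists respect these capacities, and (3) gives $\|(u_b-v_b)^+\|\le Q\xi=\eta/B$. The job of a large block is non-tiny, so $u_b\le v_b$ there. The bound on the capacities and template conditions 1 and 2 follow.

*Deadlines.* Let $j\in S_b$. The jobs after $j$ in $S_b$ add at most $2L\cdot2\eta\le4\delta$ to the value. By Lemma 2 and the bound on the waits, the first $b$ list stages have value at most $c_j(\sigma)+12\delta$.

By Lemma 3, replacing them by vector stages adds at most $2L(2\eta A+\eta)\le6\delta$. Thus $d_b\le c_j(\sigma)+18\delta$, which also gives condition 3. ∎

**Proof of Lemma 5.** Let $v_b$ be the signature sum of $S_b$, and let $\bar u_b$ be $u_b$ plus the sum of all tiny kinds. Then

$$
\sum_{j\in S_b}\ell_jg_j\le\bar u_b,\qquad\|\bar u_b-u_b\|\le\eta/B,\qquad\sum_b\|\bar u_b\|\le2A.
$$

By (3),

$$
\|v_b\|\le2\|\bar u_b\|,\qquad\|(v_b-u_b)^+\|\le\eta/B+2\eta\|\bar u_b\|.
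$$

A large block holds at most one job, and a small block has $\|v_b\|\le8\eta$. The terms $\chi$ of Lemma 3 therefore sum to at most $32\eta A$. So the first $b$ list stages have value at most

$$
d_b+2L(32\eta A+\eta+4\eta A)\le d_b+74\delta.
$$

Removing the waits and the jobs after $j$ does not increase this value. Lemma 2 completes the proof. ∎

**Proof of Proposition 1.** Let $U$ be the optimum of (FSA). Mixed-integer linear programs can be solved in time polynomial in their size, times a function of the number of integer variables (Lenstra, 1983). So (FSA) can be solved efficiently.

Given $\boldsymbol\sigma^*$, omit the jobs with $c_j(\boldsymbol\sigma^*)>1$. They form a suffix on each machine. Applying Lemma 4 to each remaining list gives a feasible solution of (FSA) with cost at most $\sum_jw_j\varphi(c_j(\boldsymbol\sigma^*))$. This proves the upper bound on $U$.

To round an optimal solution, create $y_{\mathcal T}$ machines with template $\mathcal T$ and spread each $x_{j\mathcal Tb}$ evenly over them. Call a triple consisting of a machine, a block and a kind a *slot*. Following Shmoys and Tardos (1993), sort the jobs of each slot by nonincreasing load. Cut their fractional mass into consecutive pieces of mass one, except possibly the last. Give each job a private piece for omission.

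This is a fractional matching that covers all jobs. Hence we can find an integral one of cost at most $U$.

In a non-tiny slot, mass equals load, so the number of pieces is at most the capacity. In a tiny slot, the job matched to the first piece has load at most one. The job matched to any later piece has load at most the fractional load of the preceding piece. Thus the capacity is exceeded by at most one.

The resulting lists almost fit their templates. By Lemma 5, each scheduled job has $c_j\le d_b+74\delta\le2$. Since $92\delta\le1/\Lambda$, it also has $\varphi(c_j-1/\Lambda)\le\varphi(d_b-18\delta)$. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 6.** (a) We have

$$
C_j-V_j=\sum_i(p_i-\mu_i)\,\mathbf 1\{i=j\text{ or }i\text{ starts before }j\}.
$$

Each indicator is determined by the release times, the coins of the policy and the processing times other than $p_i$. Given these, $p_i$ has mean $\mu_i$. Each term therefore has mean zero.

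(b) The clock of a procedure never exceeds the actual time, so the releases that it needs have been observed. Given all release times and the past, each call of $j$ has a duration with the law of $p_j$ given $r_j$. This proves the first claim.

Every step has conditional mean duration equal to its charge. Whether a step comes no later than the first call of $j$ is known when the step begins. Summing over the steps proves the second claim. ∎

**Proof of Lemma 7.** Steps 1 and 2 have total charge at most $3\alpha$, so the jobs called there have penalty zero. The whole round has charge at most $3\alpha+1+6\delta\le2$.

The greedy choice in step 2 has at least the weight of any set of jobs released by time $\alpha$ with $\sum\mu_j\le\alpha$. The set $\{j:V_j^*+r_j\le\alpha\}$ is such a set. In every realization, therefore,

$$
w(J)\le w(\{j:V_j^*+r_j>\alpha\}).
$$

Given the releases up to time $\alpha$, the jobs are still independent, and $\Pi^*$ is a policy for the conditional instance with the same values $\mu_j$. Since $3\alpha+6\delta\le1/\Lambda$ and $\varphi=4-4\psi$, Proposition 2 bounds the conditional expected penalty on $J$ by that of $\Pi^*$ plus $200\delta\,w(J)=(\alpha/h)w(J)$. Taking expectations proves the lemma. ∎

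**Proof of Theorem 2.** Let $V_j^k$ be the reading of job $j$ within round $k$. Each round has charge at most $2t_k$, and the final part has charge at most $T$. By Lemmas 6(b) and 1(a), the expected cost for a fixed shift is at most

$$
2t_0W+\sum_kt_k\,\mathbb E\sum_jw_j\varphi(V_j^k/t_k-1/\Lambda).
$$

Apply Lemma 7 in each time unit $t_k$, and let $Z^*$ be the cost of $\Pi^*$. By Lemmas 1(b) and 6(a), the terms $\varphi(V_j^*/t_k)$ contribute at most $(1+8/h)Z^*$ on average over the shift.

For $x\ge0$ we have $\sum_kt_k\mathbf 1\{x>\alpha t_k\}\le2x/\alpha$. The error terms therefore contribute at most

$$
\frac2h\,\mathbb E\sum_jw_j(V_j^*+r_j)\le\frac{4Z^*}h.
$$

Finally, $2t_0W\le2Z^*/h$. The total is at most $(1+14/h)Z^*\le(1+\varepsilon)Z^*$. There are polynomially many rounds, and each is efficient. ∎

The last two lemmas use three facts.

**Fact 1 (sums).** *Let $\|\pi\|\le1$. A sum of independent variables with laws $\mathrm{Ber}(\pi_i)$, where $\sum_i\pi_i=\pi$, is within TV distance $\|\pi\|^2$ of $\mathrm{Ber}(\pi)$. So is a compound Poisson variable with intensity $\pi$.*

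*Proof.* Let $Y$ count the nonzero terms. The sum is zero with probability at least $1-\|\pi\|$. Its total shortfall in probability at positive values is at most $\|\pi\|-\Pr(Y=1)$. This is at most $\|\pi\|^2$, as in (4). ∎

**Fact 2 (supply).** *With probability at least $1-\delta$, every type with $\lambda>0$ satisfies $|X_\tau-\mathbb EX_\tau|\le b$, and hence $N_\tau-3\le\lfloor X_\tau/b\rfloor$ and $\lceil X_\tau/b\rceil\le N_\tau$. The total reward in* (ADA) *never exceeds 2.*

*Proof.* The sum $\sum_\tau\lambda_\tau X_\tau$ is at most the total light weight, so $\sum_\tau X_\tau\le1/\delta$ over types with $\lambda>0$. Independence gives $\operatorname{Var}X_\tau\le s_0\mathbb EX_\tau$. By Chebyshev's inequality, the failure probability is at most $s_0/(\delta b^2)=\delta$.

The total reward is at most the heavy weight plus $\sum_{\lambda_\tau>0}N_\tau b\lambda_\tau$. This is at most $1+2Rb/\delta\le2$. ∎

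**Fact 3 (perturbation).** *Suppose that a process chooses permitted actions of* (ADA), *possibly using extra information. Suppose that, given all this information, its $i$th transition is within TV distance $\epsilon_i$ of the nominal one, and that $\sum_i\epsilon_i\le\epsilon$ on every path. Then its expected reward is at most $\mathrm{val}+2\epsilon$. If it chooses optimal actions, its expected reward is at least $\mathrm{val}-2\epsilon$.*

*Proof.* The optimal reward-to-go lies in $[0,2]$, so each transition changes its conditional mean by at most $2\epsilon_i$. Sum the Bellman inequalities along the path. They are equalities for optimal actions. ∎

**Proof of Lemma 8.** Stop $\Pi^*$ just before its virtual clock would exceed 1. This does not change its reward. The jobs that it starts have $\sum\mu_j\le1$ and total size at most $1+\delta$. As in Lemma 6(a), its real length has mean at most 1. We also stop it if its real clock exceeds $L$, and count this as a failure.

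*A construction of the run.* For each type $(\rho,\lambda,\nu)$, take a half-line carrying an independent Poisson process in which points with mark $x$ have intensity $\nu(x)$. Draw the release times and run $\Pi^*$.

When it starts a small job $j$, give that job the next unused interval of length $s_j$ on the half-line of its type. Let $Z_j$ be the sum of the marks in this interval. When it starts a heavy or large job, draw $Z_j$ independently from $F_j$. In both cases, generate $(p_j,q_j)$ with its correct law given $r_j$, coupling $q_j$ maximally with $Z_j$.

Each interval is independent of the past of the run, so this is a true run of $\Pi^*$. There are four kinds of failure.

1. *The real clock exceeds $L$.* By Markov's inequality, this has probability at most $\delta$.
2. *Some started job has $q_j\ne Z_j$.* For a small job, the rounding of $\nu$ and Fact 1 bound the conditional probability by $s_j\delta+(s_j/\gamma)^2\le2s_j\delta$. For a heavy or large job, it is at most $\delta\omega$. The run starts at most $1/\omega$ heavy jobs and $2/s_0$ large jobs. The total probability is at most $7\delta$.
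3. *A partial sum of the errors $q_j-p_j'$ exceeds $\delta$ in absolute value.* These sums form a martingale. By (2) and the maximal inequality, the probability is at most $\gamma/\delta^2=\delta$.
4. *The event of Fact 2 fails.* This has probability at most $\delta$.

Some failure thus occurs with probability at most $10\delta$.

*A strategy that follows the run.* The strategy is told the release times of all light jobs. It is told that of a heavy job when the label appears. It first waits for $\delta$, in deterministic steps of length $\gamma$. It then acts as follows, and stops at the first failure.

- Before the run idles beyond the idle time bought so far, it buys another deterministic wait of length $\gamma$. The initial $\delta$ does not count as bought.
- For a heavy job, it takes the action of that job, with duration $Z_j$.
- For a large job, it waits with law $F_j$ and duration $Z_j$. It does nothing if $F_j$ is concentrated at zero.
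- Each half-line is cut into packets of length $b$. For a small job, the strategy plays every unplayed packet that the job's interval overlaps. The duration of a packet is the sum of its marks, and playing it discloses its points.

Before a failure, the clock $t$ of (ADA) is at least

$$
\min\Big\{L,\ \delta+\text{idle time bought}+\sum_{j\text{ started}}Z_j\Big\}.
$$

This is at least the real clock of the run. Because $t\in\Gamma$, every job released in the run so far has $\rho_j\le t$. So the strategy knows everything that it needs to continue the run, and the requested labels are present. By Fact 2, the requested packets are in supply.

The charge spent exceeds the virtual clock of the run by at most

$$
\delta+\gamma+\iota/\omega+\delta+Rb\le5\delta.
$$

The five terms come from the initial wait, unused idle time, the rounding of heavy charges, the use of $s_j$ in place of $\mu_j$, and unused parts of packets. For large jobs, the mean of $F_j$ is at most $\mu_j$. Hence all the actions are permitted.

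*Reward.* Suppose that no failure occurs. A heavy job earns at least $w_j\psi(V_j^*)$. The interval of a small job lies in packets that earn at least $\lambda\psi(V_j^*)$ per unit length. It thus accounts for at least $w_j\psi(V_j^*)-\delta s_j$. The large jobs started have total weight at most $2\omega/s_0=2\delta$.

The reward is therefore at least $\sum_jw_j\psi(V_j^*)-4\delta$. Allowing for failures, the expected reward is at least $\mathbb E\sum_jw_j\psi(V_j^*)-14\delta$.

Given the information of the strategy, each new duration is fresh, and the unlabeled heavy jobs have their nominal conditional laws. Only the packet durations differ from (ADA), by at most $(b/\gamma)^2$ each (Fact 1). At most $2/b$ packets are played, so Fact 3 applies with $\epsilon=2b/\gamma^2\le2\delta$. This gives the lemma. ∎

**Proof of Lemma 9.** The procedure idles for $\delta$ and then follows an optimal strategy of (ADA). It maintains the state of that process and executes each action as follows.

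- For a wait, or a packet with $\lambda=0$, it draws the duration from the nominal law and idles for that long.
- For a heavy job, it calls the job, rounds the observed processing time, and reports $q_j$ as the duration.
- For a packet with $\lambda>0$, it calls the next *bundle* of that type and reports the sum of the $q_j$. Bundles are formed greedily from the small jobs of the type and have total size in $(b-s_0,b]$. At least $\lfloor X_\tau/b\rfloor$ bundles can be formed. If none is left, it idles as in the first case.

The procedure aborts if, after some action, $\sum(q_j-p_j')>\delta$, where the sum is over the jobs called. Until then, its real clock is at least the clock of (ADA). So each label is known when needed, and all jobs of a requested type have been released.

The charge of each action in the procedure is at most its charge in (ADA). The total charge is thus at most $1+6\delta$. A job called during an action that ends with charge $v$ in (ADA) has $V_j\le v+\delta$.

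For the analysis, consider the process that never aborts and is given the information it needs. Condition on its past and on all light release times. The reported duration of a heavy job is within TV distance $\delta\omega$ of $F_j$. That of a bundle is within

$$
b\delta+(b/\gamma)^2+s_0/\gamma\le3b\delta
$$

of $\mathrm{Ber}(b\nu)$. The three terms come from the rounding of $\nu$, from Fact 1, and from the shortfall in size. These errors sum to at most $\delta+6\delta$ on every path. By Fact 3, the expected reward credited in (ADA) is at least $\mathrm{val}-14\delta$.

It remains to compare this credit with the true reward $\sum_jw_j\psi(V_j-6\delta)$. A heavy job earns at least its credit. A bundle has weight at least $\lambda(b-s_0)\ge(1-\delta)\lambda b$, so bundles lose at most $2\delta$ in total. On the event of Fact 2, at most three packets of each type with $\lambda>0$ lack a bundle. Their credit is at most $3Rb/\delta\le3\delta$.

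That event fails with probability at most $\delta$. By (2) and the maximal inequality, an abort has probability at most $2\gamma/\delta^2=2\delta$. In either case the loss is at most 2. The expected true reward is therefore at least

$$
\mathrm{val}-14\delta-2\delta-3\delta-6\delta=\mathrm{val}-25\delta.\qquad∎
$$

## Appendix C. Proofs for Section 5

**Proof of Corollary 1.** Fix a schedule. Its realized cost lies in $[0,W(\bar r+n\bar p)]$. Permuting the $M$ samples of each job separately produces $M$ independent joint samples. The cost under the product of the empirical laws is the average, over all such permutations, of the resulting sample means.

By convexity of the exponential function, the inequality of Hoeffding (1963) for a mean of $M$ independent variables also applies to this average. There are at most $(2n)^n$ schedules. So, with probability at least $1-\beta$, every estimated cost is within $\Delta$ of the true cost. The output then has true cost at most $(1+\varepsilon)(\mathrm{OPT}+\Delta)+\Delta$. ∎

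**Proof of Corollary 2.** Consider the laws on $[l,u]$ with mean $\mu$ and mean absolute deviation $d>0$. Ben-Tal and Hochman (1972) show that the expectation of every convex function is maximized by the law with mass $d/(2(\mu-l))$ at $l$, mass $d/(2(u-\mu))$ at $u$, and the remaining mass at $\mu$. For $d=0$ there is only one law.

The realized cost of a schedule is convex in each of the $2n$ times. Replacing their laws one at a time shows that the product of these three-point laws is a worst case for every schedule. Apply Theorem 1 to that product. ∎
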